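# D² Learns the Centralized Model under Nondegenerate Gradient Noise: A Sharp Fourth-Power Step-Size Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized training is meant to deliver the model that centralized training would deliver. For nonconvex losses, convergence theory shows something weaker: both reach small gradients at the same rate, possibly at unrelated points. We ask: *When does a decentralized algorithm learn the same model as centralized SGD, although its workers hold different data?*

We answer this for D² and the other linear bias-corrected methods on a fixed network. We assume smooth losses with bounded derivatives, small and slowly varying step sizes $\gamma_t$, and bounded gradient noise with uniformly nondegenerate covariance. The noise may be discrete and state dependent. The local losses may be nonconvex and unrelated. We couple D² with centralized SGD so that, with probability $1-O\big((\sum_t\gamma_t^4)^{1/2}\big)$, every worker stays within $O\big(\sqrt{\gamma_t\log(1/\gamma_t)}\big)$ of the centralized iterate throughout training. The horizon may be infinite, and the two runs then have exactly the same limit points on that event. The fourth power is sharp. For every method in the class other than exact averaging, there is an instance on which the two runs can be told apart under every admissible nonincreasing schedule with large $\sum_t\gamma_t^4$. Uncorrected decentralized SGD can already fail at the standard step size $T^{-1/2}$.

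## 1 Introduction

In decentralized training, each worker draws data from its own source and communicates only with its neighbors. Tang et al. (2018) introduced D² for the case in which these sources differ greatly. The goal they state is to obtain the same model as training on the pooled data. What they prove, and what later work has sharpened, is that the leading term of a bound on the gradient norm matches the centralized one.

For nonconvex training these two statements are far apart. A loss can have many local minima and whole manifolds of global minima, with very different test errors. A bound on the gradient norm does not say which one is selected. The direct comparison, which runs both algorithms on the same samples, loses a factor $\exp(L\sum_t\gamma_t)$, where $L$ is the smoothness constant. With a constant step $\gamma$ it becomes useless after about $\gamma^{-1}\log(1/\gamma)$ iterations, whereas the standard tuning runs for about $\gamma^{-2}$.

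In this paper we prove the stronger statement, for smooth losses, small steps and nondegenerate noise (Assumption 1). The controlling quantity is

$$\varepsilon_T:=\Big(\sum_{t<T}\gamma_t^4\Big)^{1/2},\qquad T\le\infty .$$

Observe both algorithms at the resolution $\sqrt{\gamma_t}$ of SGD's own fluctuations. Then the laws of the two training runs are within total variation $C\varepsilon_T$ (Theorem 1). For decaying steps this gives identical limit points with probability $1-C\varepsilon_\infty$ (Corollary 2). Conversely, for nonincreasing steps the distance can be as large as $1-C/\varepsilon_T$ (Theorem 3). We assume nothing about critical points or mixing times. The workers' Hessians and noise distributions may differ, and the noise need not have a density.

We consider the problem

$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x):=\mathbb E\,F_i(x;\xi^{(i)}). \tag{1}$$

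The sample vectors $\xi_t=(\xi_t^{(1)},\dots,\xi_t^{(n)})$ are i.i.d. over $t$.

**Definitions and notations**

- $|\cdot|$ is the Euclidean norm of a vector, matrix or tensor. $\|\cdot\|$ is the spectral norm.
- $X_t=[x_t^{(1)},\dots,x_t^{(n)}]$ collects the local models, and $\bar x_t$ is their average.
- $E_t=X_t-\bar x_t\mathbf 1^\top$ is the disagreement, with columns $e_t^{(i)}$.
- $G_t$ has columns $\nabla F_i(x_t^{(i)};\xi_t^{(i)})$, and $\bar G_t$ is their average.
- $g(x;\xi)=\frac1n\sum_i\nabla F_i(x;\xi^{(i)})$ is the centralized stochastic gradient.
- $\mathrm{TV}$ is the total variation distance between the laws of two random objects.

**Organization** Section 2 reviews related work. Section 3 defines the comparison with centralized SGD. Section 4 describes the algorithms and the mechanism behind the result. Section 5 states the theorems, and Section 6 concludes. All proofs are in the supplement.

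## 2 Related work

**Decentralized SGD and bias correction** Lian et al. (2017) proved linear speedup for decentralized parallel SGD (D-PSGD). D² is the stochastic form of NIDS (Li, Shi and Yan, 2019) and exact diffusion (Yuan et al., 2019). EXTRA (Shi et al., 2015) and gradient tracking (Nedić et al., 2017) are related corrections. Sundararajan et al. (2019) describe such methods as linear systems. Sharper rates appear in Alghunaim and Yuan (2022), Yuan et al. (2023) and Takezawa et al. (2026), and near-optimal rates in Lu and De Sa (2021). These results bound optimization error and do not identify the model selected on a general nonconvex loss.

**Distribution of decentralized iterates** Bianchi et al. (2013) prove a central limit theorem near a stable equilibrium. Versini et al. (2026) expand the stationary bias and variance of D-PSGD for strongly convex losses. Their first-order heterogeneity bias is the effect used in our Proposition 4. Zhu et al. (2023) relate one step of decentralized SGD to sharpness-aware minimization. Our lower bound accumulates the third-derivative term that they identify.

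**Long-time approximation of SGD** Weak approximations of SGD usually hold for $O(1/\gamma)$ steps (Li, Tai and E, 2019). Uniform-in-time versions are known under local or global strong convexity (Feng et al., 2019; Li and Wang, 2022). Limits over $\gamma^{-2}$ steps are known near a smooth manifold of minimizers (Li, Wang and Arora, 2022; Gu et al., 2023). Our comparison needs neither structure.

**Proof techniques** Comparing Gaussian-driven algorithms by a change of measure is standard (Dalalyan, 2017; Raginsky et al., 2017), and square-summability criteria go back to Kakutani (1948). This route is closed for discrete noise, where the path laws are typically singular. We use Lindeberg's replacement method, perturbed test functions (Kushner, 1984) and smoothing operators (Moser, 1961). Lemma 7 is in the spirit of the gradient estimates of Hairer and Mattingly (2006). The step we add bounds the comparison error by the quadratic variation of a bounded process. This recovers the square-root accumulation of a change of measure without absolute continuity.

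## 3 Preliminary: reproducing centralized SGD

Centralized parallel SGD (C-PSGD) is

$$y_{t+1}=y_t-\gamma_t\,g(y_t;\xi_t),\qquad y_0=0. \tag{2}$$

On a finite dataset its iterates take finitely many values, and an arbitrarily small change of algorithm can make the supports disjoint. A comparison therefore needs a resolution. We use a fixed multiple $\delta\sqrt{\gamma_t}$ of the scale on which SGD fluctuates around a nondegenerate minimum. The constant $\delta>0$ is arbitrary.

*Checkpoints* are deterministic times $0=t_0<t_1<\cdots$ with

$$1\le\sum_{t_{k-1}\le t<t_k}\gamma_t\le 3 .$$

These steps form *block* $k$. When the steps are at most $1$, any $T$ with $\sum_{t<T}\gamma_t\ge1$ can be made a checkpoint. Put $\eta_k=\gamma_{t_k}$. The *record* of a decentralized run up to $T=t_N\le\infty$ is $O=(O_k)_{1\le k\le N}$, where

$$O_k=\bar x_{t_k}+\delta\sqrt{\eta_k}\,Z_k$$

and the $Z_k$ are independent standard Gaussian vectors. The record $O^c$ of C-PSGD is defined in the same way from $y_{t_k}$. The $Z_k$ belong to the observer and are never fed into either algorithm.

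## 4 D² and exact linear methods

Let $W$ be symmetric with $W\mathbf 1=\mathbf 1$ and all other eigenvalues in $(-1/3,1)$, as in Tang et al. (2018). Starting from $X_0=0$, with quantities at negative times set to zero, D² is

$$X_{t+1}=\big(2X_t-X_{t-1}-\gamma_tG_t+\gamma_{t-1}G_{t-1}\big)W. \tag{3}$$

A *linear method* is any algorithm satisfying

$$\bar x_{t+1}=\bar x_t-\gamma_t\bar G_t,\qquad E_t=-\sum_{s<t}\gamma_sG_sM_{t-s}, \tag{4}$$

for fixed matrices with $M_j\mathbf 1=0$ and $\|M_j\|\le C\theta^j$, where $0<\theta<1$. Its *gain* is $K=\sum_{j\ge1}M_j$. The method is *exact* if $K=0$.

On an eigenvector of $W$ with eigenvalue $\mu\ne1$, the standard methods have the following generating functions. With varying steps, each is applied to the scaled gradients $\gamma_tG_t$.

| Method | $\sum_jM_jz^j$ | Exact |
|---|---|---|
| D² | $\mu z(1-z)/(1-2\mu z+\mu z^2)$ | yes |
| EXTRA, with $\tilde\mu=(1+\mu)/2$ | $z(1-z)/(1-2\tilde\mu z+\tilde\mu z^2)$ | yes |
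| Gradient tracking | $z(1-z)/(1-\mu z)^2$ | yes |
| D-PSGD | $z/(1-\mu z)$ | no |

The coefficients for D² are $(u^j+v^j)/2$ with $u,v=\mu\pm\sqrt{\mu^2-\mu}$. They decay geometrically because $-1/3<\mu<1$.

**Why D² reproduces the centralized model.** This paragraph is informal. For both D² and D-PSGD, $E_t$ has size $\gamma$, and unequal Hessians turn it into a gradient bias of size $\gamma$. A persistent bias $b$ can be detected against unit noise after $b^{-2}$ steps, which suggests the horizon $\gamma^{-2}$. However, summing (3) gives

$$\Big(\sum_{s\le t}E_s\Big)(I-W)=(X_t-\gamma_tG_t)W-X_{t+1}.$$

So for D² the *cumulative* disagreement also has size $\gamma$. The first-order bias cancels over time. What remains has size $\gamma^2$, and it stays hidden in the noise while $\sum_t\gamma_t^4$ is small.

## 5 Theoretical guarantee

**Assumption 1.** There are constants $B,\nu,\kappa>0$ such that:

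1. **Smoothness:** each $F_i(\cdot;\xi)$ is smooth, and its derivatives of each order at least $2$ are bounded uniformly in $x$ and $\xi$. Only finitely many orders are used.
2. **Bounded noise and global gradient:** $|\nabla F_i(x;\xi)-\nabla f_i(x)|\le B$ and $|\nabla f(x)|\le B$.
3. **Nondegenerate noise:** $\operatorname{Cov}g(x;\xi)\succeq\nu^2I$ for all $x$.
4. **Slowly varying steps:** the $\gamma_t>0$ are deterministic, and $|\gamma_{t+1}-\gamma_t|\le\kappa\gamma_t^2$.
5. **Initialization and local gradients:** $X_0=0$ and $|\nabla f_i(0)|\le B$. If the steps are not constant, $|\nabla f_i|\le B$ everywhere.

**Theorem 1 (Equivalence with centralized SGD).** *Fix $\delta>0$ and an exact linear method, such as D². Under Assumption 1 there are $\gamma_*,C>0$ such that, if all $\gamma_t\le\gamma_*$, then for all checkpoints and all $T=t_N\le\infty$,*

$$\mathrm{TV}(O,O^c)\le C\Big(\sum_{t<T}\gamma_t^4\Big)^{1/2}.$$

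*The constants depend only on $d$, $n$, $\delta$, the method and the bounds in Assumption 1.*

The Gaussian blur disappears from the following consequences.

**Corollary 2 (The same trajectory and the same limit).** *In the setting of Theorem 1, let $T\le\infty$ satisfy $\sum_{t<T}\gamma_t\ge1$.*

*(a) The two runs can be coupled so that, with probability at least $1-C\varepsilon_T$,*

$$|x_t^{(i)}-y_t|\le C\sqrt{\gamma_t\log(1/\gamma_t)}\qquad\text{for all workers } i \text{ and all finite } t\le T .$$

*(b) If $T=\infty$ and $\varepsilon_\infty<\infty$, then on this event every worker has the same limit points as C-PSGD. In particular, if $y_t$ converges, every worker converges to the same point.*

*(c) Let $\varepsilon_\infty<\infty$. Consider a Borel property of sequences that is unaffected by adding a sequence tending to zero. Suppose C-PSGD has it almost surely when started at any time from any point. Then every worker has it almost surely.*

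The coupling is between the laws of the two runs. It need not give them the same samples.

The next result shows that no other choice of linear correction improves the fourth power. The excluded case $M_j\equiv0$ is C-PSGD itself.

**Theorem 3 (Sharpness).** *Fix $\kappa,\delta>0$ and an exact linear method with some $M_j\ne0$. There is a one-dimensional instance satisfying Assumption 1, and there are $\gamma_*,C>0$, such that every nonincreasing schedule with $\gamma_0\le\gamma_*$ that satisfies item 4 has*

$$\mathrm{TV}(O,O^c)\ge1-C/\varepsilon_T .$$

*In particular, the infinite records are mutually singular if $\sum_t\gamma_t^4=\infty$. For constant steps and finite $T$, the bound holds for the last observation alone.*

Exactness cannot be dropped.

**Proposition 4 (Failure without correction).** *Suppose a linear method has $b^\top Kb\ne0$ for some $b\perp\mathbf 1$. This holds for every symmetric $K\ne0$, and so for D-PSGD. For each $\alpha>0$ there is an instance satisfying Assumption 1 on which, with constant step $\gamma$ and $T=t_N=\lceil\gamma^{-2}\rceil$,*

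$$\liminf_{\gamma\to0}\mathrm{TV}(O_N,O_N^c)\ge1-\alpha .$$

The constant in Theorem 1 is not explicit. For additive Gaussian noise it can be made explicit, under weaker smoothness.

**Proposition 5 (Explicit constants for Gaussian noise).** *Run D² with constant step $\gamma$ and $W\succeq0$, and put $\tau=1/(1-\lambda_2(W))$. Replace Assumption 1 by the following conditions:*

- *each $\nabla f_i$ is $L$-Lipschitz and each $\nabla^2f_i$ is $\rho$-Lipschitz;*
- *the noises are additive and independent, with laws $N(0,\Sigma_i)$ and $n^{-2}\sum_i\Sigma_i\succeq\nu^2I$;*
- *$\sqrt{\operatorname{tr}\Sigma_i}$, $|\nabla f|$ and $|\nabla f_i(0)|$ are at most $B$.*

*There are absolute constants $c,C$ with the following property. If $\gamma L\tau^{3/2}\le c$, some process $\tilde x_t$ satisfies $(\mathbb E|\tilde x_t-\bar x_t|^2)^{1/2}\le C\gamma^2LB\tau^{3/2}$ and*

$$\mathrm{TV}\big((\tilde x_t)_{t\le T},(y_t)_{t\le T}\big)\le C\,\frac{B(L^2+\rho B)\tau^2}{\nu}\,\gamma^2\sqrt T .$$

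We note several consequences.

**Standard tuning** With $\gamma\asymp T^{-1/2}$, D² is within $O(T^{-1/2})$ of C-PSGD, while D-PSGD can be at distance close to $1$. Their convergence rates differ only in lower-order terms, but the laws of their outputs can differ at leading order.

**The exponent $1/4$** Take $\gamma_t=(t+s)^{-\alpha}$ with $0<\alpha\le1$ and $s$ large. If $\alpha>1/4$, the infinite records are within $O(s^{1/2-2\alpha})$. If $\alpha\le1/4$, they can be singular. For constant steps the sharp horizon is $\gamma^{-4}$.

**Data variance across workers** For constant steps, local gradients need only be bounded at the starting point. This matches the role of $\zeta_0$ in Tang et al. (2018).

**Statistical properties** On the event of Corollary 2(a), every Lipschitz performance measure, such as a Lipschitz test loss, agrees between the two runs up to $O(\sqrt{\gamma_t\log(1/\gamma_t)})$ at all times.

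**Local assumptions** Suppose C-PSGD stays in the ball of radius $R$ with probability $1-p$. Suppose also that on the ball of radius $R+3$ the noise is nondegenerate and the derivatives of the $F_i$ of each positive order are bounded. Then Corollary 2(a) and (b) hold with probability at least $1-p-C\varepsilon_T$, with constants that also depend on $R$.

## 6 Conclusion

Under smoothness and nondegenerate noise, small-step D² reproduces the law of centralized training up to an error $O((\sum_t\gamma_t^4)^{1/2})$. No exact linear method short of full averaging has a better step-size threshold.

The results have limits. Degenerate noise, as in interpolating models, is covered only after adding a bounded nondegenerate perturbation to both algorithms. Momentum and adaptive steps are not covered. The sharpness concerns step sizes and horizon, and the best dependence on the network and dimension remains open.

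---

# Supplemental Materials

Constants in $c$, $C$ and $O(\cdot)$ have the dependence stated in Theorem 1, and $\gamma_*$ is small in terms of them. Bounds are pathwise unless an expectation is shown.

Item 4 of Assumption 1 gives $|\log(\gamma_{t+1}/\gamma_t)|\le2\kappa\gamma_t$ and $\sum_t\gamma_t=\infty$. Hence the steps $\gamma_t$ with $t_{k-1}\le t\le t_k$ are within a factor $e^{6\kappa}$ of $\eta_k$. It follows that

$$\sum_{0\le k\le N}\eta_k^3\le C\varepsilon_T^2,\qquad \sum_{s\le t}(1+t-s)\,\theta^{t-s}\gamma_s^p\le C\gamma_t^p\quad(p=1,2). \tag{5}$$

**Lemma 6 (Cumulative disagreement).** *For an exact linear method there are matrices $w_t,r_t$ such that*

$$E_t=w_{t+1}-w_t+r_t,\qquad |E_t|+|w_t|\le C\gamma_t,\qquad |r_t|\le C\gamma_t^2. \tag{6}$$

*The matrix $w_0$ is deterministic, and $w_{t+1}$ is determined by $\xi_0,\dots,\xi_{t-1}$.*

*Proof.* Write $G_s=H_s+\Xi_s$, where $H_s$ has columns $\nabla f_i(x_s^{(i)})$. Let $A_0=0$ and $A_j=M_1+\dots+M_j$. Exactness gives $\|A_j\|\le C\theta^j$. Define

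$$w_{t+1}=-\sum_{0\le s<t}\gamma_s\Xi_sA_{t-s}+\gamma_0H_0\sum_{j>t}A_j\qquad(t\ge-1),$$

$$r_t=-\sum_{1\le s<t}(\gamma_sH_s-\gamma_{s-1}H_{s-1})A_{t-s}. \tag{7}$$

Then $w_{t+1}-w_t=-\sum_{s<t}\gamma_s\Xi_sM_{t-s}-\gamma_0H_0A_t$. Summation by parts in (4) gives the identity in (6). By (5), $|w_t|+|w_{t+1}|\le C_0\gamma_t$.

Suppose $|E_s|\le2C_0\gamma_s$ for all $s<t$. Then $|\bar G_s|\le C$ and $|X_s-X_{s-1}|\le C\gamma_s$ for these $s$. Items 1, 4 and 5 give $|\gamma_sH_s-\gamma_{s-1}H_{s-1}|\le C\gamma_s^2$. Thus $|r_t|\le C\gamma_t^2$, and $|E_t|\le C_0\gamma_t+C\gamma_t^2\le2C_0\gamma_t$. Induction completes the proof. ∎

Theorem 1 uses only (6), the stated measurability of $w_{t+1}$, and the update of $\bar x_t$ in (4).

Let $P_tv(x)=\mathbb E\,v(x-\gamma_tg(x;\xi))$ and $P^{(k)}=P_{t_{k-1}}\cdots P_{t_k-1}$. In block $k$, write $\eta=\eta_k$ and

$$|v|_m=\max_{0\le j\le m}\eta^{j/2}\sup_x|\nabla^jv(x)| .$$

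The norms of adjacent blocks are equivalent up to constants.

**Lemma 7 (One block almost regularizes).** *For fixed $m$ and $t_{k-1}\le t<t_k$,*

$$|P_t\cdots P_{t_k-1}v|_m\le C|v|_m,\qquad |P^{(k)}v|_m\le C|v|_0+C\sqrt\eta\,|v|_{m+3}.$$

*Proof.* Let $Y(x)$ be the C-PSGD iterate at time $t_k$ when started from $x$ at time $t$. The steps sum to at most $3$, so the discrete Gronwall inequality bounds the derivatives of $Y$ of orders $1,\dots,m$ by $C$. For $1\le j\le m$, the chain rule gives

$$\eta^{j/2}\nabla^j(v\circ Y)=\eta^{j/2}\nabla^jv(Y)\big[(\nabla Y)^{\otimes j}\big]+O(\sqrt\eta\,|v|_m). \tag{8}$$

This proves the first bound.

For the second, start at time $t_{k-1}$. Let $a_t$ be the gradient descent path from $x$, and let $a$ be its endpoint. Let $\Phi_t$ be the Jacobian of gradient descent from time $t$ to $t_k$ along this path, and put $\Phi=\Phi_{t_{k-1}}$. These matrices and their inverses are bounded.

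Put $\zeta_t(x)=g(x;\xi_t)-\nabla f(x)$ and $D_t=y_t-a_t$. The Gronwall and Burkholder inequalities give $\|D_t\|_{L^4}\le C\sqrt\eta$. Moreover,

$$D_{t+1}=(I-\gamma_t\nabla^2f(a_t))D_t-\gamma_t\zeta_t(a_t)-\gamma_t\big[\zeta_t(y_t)-\zeta_t(a_t)\big]+O(\gamma_t|D_t|^2).$$

The bracket is a martingale difference of size $O(|D_t|)$. Therefore

$$\|Y-a-J\|_{L^2}\le C\eta,\qquad J:=-\sum_t\gamma_t\Phi_{t+1}\zeta_t(a_t).$$

Similarly, $\nabla Y-\Phi$ is driven by martingale differences of size $O(\gamma_t)$ and by terms of size $O(\gamma_t|D_t|)$. So $\|\nabla Y-\Phi\|_{L^2}\le C\sqrt\eta$. Substituting in (8),

$$\eta^{j/2}\nabla^jP^{(k)}v(x)=\eta^{j/2}\,\mathbb E\nabla^jv(a+J)[\Phi^{\otimes j}]+O(\sqrt\eta\,|v|_{m+1}).$$

The vector $J$ is a sum of $O(1/\eta)$ independent centered terms of size $O(\eta)$. Replace them one at a time by Gaussians with the same covariances. By third-order Taylor expansion, the total error is $O(\eta^{-1}\eta^3\eta^{-3/2}|v|_{m+3})=O(\sqrt\eta\,|v|_{m+3})$.

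By nondegeneracy, the resulting Gaussian has covariance at least $c\eta I$. Integrating by parts $j$ times bounds its contribution by $C|v|_0$. ∎

Lemma 7 loses three derivatives. We recover them by a very accurate smoothing once per block.

Fix a smooth, compactly supported, signed kernel with integral $1$ and vanishing moments of orders $1,\dots,47$. Let $\mathcal S$ be convolution with this kernel at width $\eta^{7/12}$. The ratio of this width to $\sqrt\eta$ is $\eta^{1/12}$. Moving three derivatives onto the kernel, and expanding to order $48$, gives

$$|\mathcal Sv|_m\le C|v|_m,\qquad |\mathcal Sv|_{58}\le C\eta^{-1/4}|v|_{55},\qquad |\mathcal Sv-v|_7\le C\eta^4|v|_{55}. \tag{9}$$

Fix a finite $N$ and a Borel function $\varphi:(\mathbb R^d)^N\to[0,1]$. Let $\pi_k$ be the density of $N(0,\delta^2\eta_kI)$. Start from $U_N(x;o_1,\dots,o_N)=\varphi(o_1,\dots,o_N)$ and define, for $k=N,\dots,1$,

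$$\widetilde U_k(x;o_{<k})=\int U_k(x;o_{<k},o)\,\pi_k(o-x)\,do,\qquad V_k=\mathcal S\widetilde U_k,\qquad U_{k-1}=P^{(k)}V_k .$$

Operators act on $x$, and norms include a supremum over the observations. Inside block $k$, set $u_t=P_t\cdots P_{t_k-1}V_k$. Thus $u_{t_k}$ means $V_k$ before observation $k$ is drawn, and $U_k$ afterwards.

**Lemma 8 (Regularity at all times).** *If $\varepsilon_T\le1$, then $U_k$, $\widetilde U_k$, $V_k$ and $u_t$ all satisfy $|\cdot|_{55}\le C$, uniformly in $N$ and $\varphi$.*

*Proof.* We have $|\widetilde U_k|_0\le|U_k|_0$, and Leibniz's rule gives $|\widetilde U_k|_{55}\le C|U_k|_{55}$. By Lemma 7 and (9), for some $C_1\ge1$,

$$|U_{k-1}|_0\le|U_k|_0+C_1\eta_k^4|U_k|_{55},\qquad |U_{k-1}|_{55}\le C_1|U_k|_0+C_1\eta_k^{1/4}|U_k|_{55}.$$

By (5), $\sum_k\eta_k^4\le C\gamma_*$. For small $\gamma_*$, backward induction gives $|U_k|_0\le2$ and $|U_k|_{55}\le4C_1$. The other bounds follow from (9) and Lemma 7. ∎

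Let $\mathcal P$ be the space of polynomials on $\mathbb R^d$ of degree at most $7$ with zero constant term. Give it the Euclidean norm of the coefficients.

**Lemma 9 (Seven samples detect every polynomial).** *Let $z_1,\dots,z_7$ be i.i.d. with $|z_1|\le2B$ and $\operatorname{Cov}z_1\succeq\nu^2I$. Then $\operatorname{Var}p(z_1+\dots+z_7)\ge c|p|^2$ for all $p\in\mathcal P$.*

*Proof.* The admissible laws form a weakly compact set, and the variance is jointly continuous in the law and in $p$. So it suffices to prove positivity for $p\ne0$.

Suppose the variance vanishes, and let $l\ge1$ be the degree of $p$. Then $p$ is constant on the sevenfold sum of the support. Taking a mixed difference in the first $l$ summands gives

$$\nabla^lp\,[a_1-b_1,\dots,a_l-b_l]=0$$

for all $a_j,b_j$ in the support. These differences span $\mathbb R^d$, so $\nabla^lp=0$. This contradicts the choice of $l$. ∎

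## Proof of Theorem 1

The distance between infinite records is the supremum of the distances between their finite prefixes, so assume $N<\infty$. We may also assume that $\varepsilon:=\varepsilon_T$ is below a small constant, since otherwise the claim is trivial.

We evaluate $u_t$ along the decentralized run, inserting its observations as they are drawn. Write $\mathbb E_t$ for expectation given everything drawn before $\xi_t$.

For a function $v$, define its *jet* $j(v,x,\gamma)\in\mathcal P$ as the polynomial

$$z\mapsto\sum_{l=1}^7\frac{\gamma^l}{l!}\nabla^lv(x)[z^{\otimes l}].$$

For $p\in\mathcal P$, put $\mathcal T_zp=p(z+\cdot)-p(z)$. The operator $\mathcal T_z$ has inverse $\mathcal T_{-z}$, and it is bounded and Lipschitz in $z$ on bounded sets.

Let $v$ be one of the functions in Lemma 8, let $\gamma$ be a step of its block, and put $p=j(v,x,\gamma)$. Then $|p|\le C\sqrt\gamma$ and $\gamma^8|\nabla^8v|\le C\gamma^4$. Hence, for bounded $z$,

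$$v(x+\gamma z)=v(x)+p(z)+O(\gamma^4),\qquad j(v,x+\gamma z,\gamma)=\mathcal T_zp+O(\gamma^4). \tag{10}$$

Set $q_t=j(u_t,\bar x_t,\gamma_t)$.

**Step 1: the jet is almost a martingale.** Fix a gradient step and write

$$x=\bar x_t,\quad \gamma=\gamma_t,\quad p=j(u_{t+1},x,\gamma),\quad z=-\bar G_t,\quad z^0=-g(x;\xi_t).$$

By (6), $|z-z^0|\le C\gamma$. Let $\mathcal R_x=\mathbb E\,\mathcal T_{-g(x;\xi)}$. This operator is the identity plus a map that lowers degree. So it is invertible, and both $\mathcal R_x$ and $\mathcal R_x^{-1}$ are bounded and Lipschitz in $x$.

We have

$$u_t(x+\gamma h)=\mathbb E\,u_{t+1}\big(x+\gamma[h-g(x+\gamma h;\xi)]\big).$$

At $h=0$ the bracket equals $-g(x;\xi)$, its first derivative is $I+O(\gamma)$, and its higher derivatives are $O(\gamma)$. The chain rule and (10) give

$$q_t=\mathcal R_xp+O(\gamma|p|+\gamma^4). \tag{11}$$

Since $\gamma_{t+1}/\gamma=1+O(\gamma)$, (10) also gives $q_{t+1}=\mathcal T_{z^0}p+O(\gamma|p|+\gamma^4)$. Thus $|p|+\gamma^4$, $|q_t|+\gamma^4$ and $|q_{t+1}|+\gamma^4$ are pathwise comparable, and

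$$\mathbb E_tq_{t+1}=q_t+O(\gamma|q_t|+\gamma^4). \tag{12}$$

**Step 2: the first-order bias cancels.** For a matrix $E$ with columns $e^{(i)}$ and for $q\in\mathcal P$, define

$$\Lambda_x[E,q]=-\frac1n\sum_i\mathbb E\Big\langle\nabla(\mathcal R_x^{-1}q)\big(-g(x;\xi)\big),\ \nabla^2F_i(x;\xi^{(i)})\,e^{(i)}\Big\rangle .$$

This bilinear form is bounded and Lipschitz in $x$. Taylor expansion gives

$$z-z^0=-\frac1n\sum_i\nabla^2F_i(x;\xi_t^{(i)})\,e_t^{(i)}+O(\gamma^2).$$

By (10), (11) and (6),

$$\begin{aligned}\mathbb E_tu_{t+1}(\bar x_{t+1})-u_t(\bar x_t)&=\mathbb E_t[p(z)-p(z^0)]+O(\gamma^4)\\&=\Lambda_x[w_{t+1}-w_t,\,q_t]+O(\gamma^2|q_t|+\gamma^4).\end{aligned}$$

The matrix $w_{t+1}$ is known before $\xi_t$ is drawn, and it has size $O(\gamma)$. So (12) gives

$$\mathbb E_t\Lambda_{\bar x_{t+1}}[w_{t+1},q_{t+1}]=\Lambda_x[w_{t+1},q_t]+O(\gamma^2|q_t|+\gamma^4).$$

The corrected process $\Psi_t=u_t(\bar x_t)-\Lambda_{\bar x_t}[w_t,q_t]$ is bounded by $C$. Subtracting the last two displays,

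$$|\mathbb E_t\Psi_{t+1}-\Psi_t|\le C(\gamma_t^2|q_t|+\gamma_t^4). \tag{13}$$

**Step 3: observations.** At time $t_k$, drawing $O_k$ changes the function from $V_k$ to $U_k(\cdot;O_k)$. Call the values of $\Psi$ before and after this move $\Psi^-$ and $\Psi^+$. Condition on the past, put $x=\bar x_{t_k}$ and $\eta=\eta_k$, and define

$$s_k^2=\operatorname{Var}U_k(x;O_k),\qquad b_k^2=\mathbb E\,|j(U_k(\cdot;O_k),x,\eta)|^2 .$$

By (9), replacing $V_k$ with $\widetilde U_k$ changes $\Psi^-$ by $O(\eta^4)$. Also $\widetilde U_k(x)=\mathbb E\,U_k(x;O_k)$.

Apply Leibniz's rule to the jet of $\widetilde U_k$. The terms with no derivative on $\pi_k$ give the expected jet of $U_k$. A term with $l\ge1$ derivatives on $\pi_k$ contains the factor $\eta^l\nabla^l\pi_k/\pi_k$, which has mean zero and $L^2$ norm $O(\eta^{l/2})$. This factor multiplies either a coefficient of the jet of $U_k$, or $U_k(x;O_k)$ itself, which may then be centered. By Cauchy–Schwarz,

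$$\big|j(\widetilde U_k,x,\eta)-\mathbb E\,j(U_k(\cdot;O_k),x,\eta)\big|\le C\sqrt\eta\,(s_k+b_k).$$

Since $|w_{t_k}|\le C\eta$, we obtain

$$|\mathbb E\Psi^+-\Psi^-|\le C\eta^{3/2}(s_k+b_k)+C\eta^4,\qquad s_k^2\le2\operatorname{Var}\Psi^++C\eta^2b_k^2 . \tag{14}$$

**Step 4: quadratic variation controls the jets.** List all gradient steps and observations in order. Split each increment of $\Psi$ into its conditional mean, called its drift, and a martingale difference. Let $\mathcal V$ be the sum of the second moments of all these martingale differences. It is finite because $N$ is finite. Put $\mathcal Q=\sum_{t<T}\mathbb E|q_t|^2$, with $q_t$ taken at the start of gradient step $t$.

Consider seven consecutive steps $t,\dots,t+6$ in one block. Put

$$x=\bar x_t,\quad\gamma=\gamma_t,\quad p=j(u_{t+7},x,\gamma),\quad S=-\sum_{l=0}^6g(x;\xi_{t+l}).$$

Then $\bar x_{t+7}=x+\gamma(S+O(\gamma))$. By (10) and Step 1, $|p|+\gamma^4$ is comparable to $|q_{t+l}|+\gamma^4$ for $0\le l\le7$, and

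$$\Psi_{t+7}=u_{t+7}(x)+p(S)+O(\gamma|p|+\gamma^4).$$

By Lemma 9, the conditional standard deviation of $\Psi_{t+7}$ is at least $c|p|-C\gamma^4$.

On the other hand, (13) shows that $\Psi_{t+7}-\Psi_t$ is the sum of seven martingale differences and an error $O(\gamma^2|p|+\gamma^4)$. Hence $\sum_{l=0}^6\mathbb E|q_{t+l}|^2$ is at most $C$ times the sum of their second moments, plus $C\gamma^8$.

Each block has at least seven steps. Cover it by such windows, using each step at most twice. This yields

$$\mathcal Q\le C(\mathcal V+1). \tag{15}$$

The jet just after observation $k<N$ is the first jet of block $k+1$, and $b_N=0$. So (14) and (15) also give $\sum_k\mathbb E(s_k^2+b_k^2)\le C(\mathcal V+1)$.

**Step 5: closing the estimate.** Let $\mathcal D$ be the $L^2$ norm of the sum of the absolute values of all drifts. By (13), (14), (5) and Cauchy–Schwarz,

$$\mathcal D\le C\varepsilon\sqrt{\mathcal Q}+C\Big(\sum_k\eta_k^3\Big)^{1/2}\Big(\sum_k\mathbb E(s_k^2+b_k^2)\Big)^{1/2}+C\varepsilon^2\le C\varepsilon\big(\sqrt{\mathcal V}+1\big).$$

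The process $\Psi$ is bounded and martingale differences are orthogonal, so $\sqrt{\mathcal V}\le C+\mathcal D$. For small $\varepsilon$, these two inequalities give $\mathcal V\le C$ and $\mathcal D\le C\varepsilon$.

The final value of $\Psi$ is $\varphi(O)$, because $U_N$ does not depend on $x$. Its initial value is $U_0(\bar x_0)+O(\gamma_0^{3/2})$, and $\gamma_0^{3/2}\le C\varepsilon$ by (5). Therefore

$$|\mathbb E\varphi(O)-U_0(\bar x_0)|\le C\varepsilon .$$

The same argument applies to C-PSGD, with $E_t=w_t=0$ and the same function $U_0$. Subtract the two estimates and take the supremum over $\varphi$. ∎

## Proof of Corollary 2

Assume $\varepsilon_T\le1$ and take $\delta=1$. Couple the two records maximally, and then draw each full run from its conditional law given its record. By Theorem 1, the records coincide with probability at least $1-C\varepsilon_T$.

Put $\ell_k=\sqrt{\eta_k\log(1/\eta_k)}$. By Gaussian tail bounds and Azuma's inequality, the following two bounds hold for both runs outside an event of probability $C\eta_k^4$:

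- the blur at checkpoint $k$ is at most $C\ell_k$;
- all partial sums of $\gamma_t(\bar G_t-\mathbb E_t\bar G_t)$ within block $k$ are at most $C\ell_k$.

Each bound concerns the marginal law of one run. By (5), the exceptional probabilities sum to at most $C\varepsilon_T^2$.

On the remaining event, the runs start block $k$ within $C\ell_k$ of each other. Since $\mathbb E_t\bar G_t=\nabla f(\bar x_t)+O(\gamma_t)$, Gronwall's inequality keeps them within $C\ell_k$ throughout the block. Adding $|E_t|\le C\gamma_t$ proves (a). Part (b) follows because $\gamma_t\to0$.

For (c), condition on the run up to a time $s$. The decomposition (6) continues to hold from time $s$ with the same constants, and the proof of Theorem 1 is uniform in the starting point. Apply (a) with C-PSGD started from $\bar x_s$ at time $s$. The property then fails with probability at most $C(\sum_{t\ge s}\gamma_t^4)^{1/2}$. Let $s\to\infty$. ∎

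*Local assumptions.* Choose smooth radial cutoffs $\chi_1,\chi_2$. Let $\chi_1$ equal $1$ up to radius $R+2$ and $0$ beyond $R+3$. Let $\chi_2$ equal $0$ up to radius $R+1$ and $1$ beyond $R+2$. Replace $F_i$ by

$$\chi_1(x)\big(F_i(x;\xi)-F_i(0;\xi)\big)+\chi_2(x)\langle\zeta^{(i)},x\rangle,$$

where the $\zeta^{(i)}$ are fresh independent vectors of random signs. The new losses satisfy Assumption 1, and their gradients are unchanged up to radius $R+1$. If the coupling succeeds and C-PSGD stays within radius $R$, no worker leaves the unchanged region. The modified and original runs then coincide.

## Proof of Theorem 3

It suffices to treat finite $T$. Write $\varepsilon=\varepsilon_T$. Choose workers $i',i$, possibly equal, such that $\beta_j=(M_j)_{i'i}$ is not identically zero. Let $a(x)=2+\sin x$, let $\xi$ be a random sign, and define

$$F_l'(x;\xi)=n\,a(x)\,\mathbf 1\{l=i\}+n\sigma\xi\,\mathbf 1\{l=i'\}.$$

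Assumption 1 holds. The objective is $2x-\cos x$. For any finite $T$ it can be flattened outside the reachable interval, which makes it bounded below and keeps the bounds in Assumption 1 uniform.

We choose $\sigma\ge1$ first and $\gamma_*$ afterwards. In this proof $c$ and $C$ do not depend on $\sigma$, whereas $C_\sigma$ and $O_\sigma$ may.

Write $e_t,w_t,r_t$ for the $i$th entries in (6). Then

$$\bar x_{t+1}=\bar x_t-\gamma_t\big[a(\bar x_t+e_t)+\sigma\xi_t\big].$$

Formulas (4) and (7) give $|e_t|+|w_t|\le C\sigma\gamma_t$ and $|r_t|\le C\sigma\gamma_t^2$.

**The test.** We construct $h_\gamma=h^{0}+\gamma h^{1}+\gamma^2h^{2}$ and $v(\gamma)=1+\gamma v_1+\gamma^2v_2$, with $(h^0)'=1/a$ and $h^1,h^2$ smooth and periodic, such that

$$\mathbb E\,h_\gamma\big(x-\gamma(a(x)+\sigma\xi)\big)-h_\gamma(x)=-\gamma v(\gamma)+O_\sigma(\gamma^4). \tag{16}$$

The terms of order $\gamma$ already match. For $l=1,2$, matching order $\gamma^{l+1}$ requires $a\,(h^l)'=v_l+\phi_l$, where $\phi_l$ is a periodic function determined by the earlier choices. Choose $v_l$ so that $(v_l+\phi_l)/a$ has mean zero, and integrate.

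Let $\omega_t=\eta_k$ for $t$ in block $k$. These weights are nonincreasing and comparable to $\gamma_t$. Define

$$\Theta=\sum_{t<T}\omega_t\big[h_{\gamma_{t+1}}(\bar x_{t+1})-h_{\gamma_t}(\bar x_t)+\gamma_tv(\gamma_t)\big].$$

Up to a deterministic constant, $\Theta=\sum_{k=1}^N(\eta_k-\eta_{k+1})h_{\eta_k}(\bar x_{t_k})$, where we set $\eta_{N+1}=0$. Replacing each $\bar x_{t_k}$ by $O_k$ changes this by at most $C_\sigma\gamma_0^{3/2}\le C_\sigma\varepsilon$ in $L^1$. The result is a function of the record. For constant steps it is a function of $O_N$ alone.

Call a random variable *negligible* if it equals $Y+O_\sigma(\gamma_*\varepsilon^2)$ with $\mathbb E|Y|\le C_\sigma\varepsilon$. The following are negligible:

- martingales with increments $O_\sigma(\gamma_t^2)$;
- sums of terms $O_\sigma(\gamma_t^5)$;
- quantities of total size $O_\sigma(\gamma_0^2)$.

By monotonicity, changing $h_{\gamma_{t+1}}$ to $h_{\gamma_t}$ in $\Theta$ costs $O_\sigma(\gamma_0^2)$. So (16) shows that the statistic is negligible for C-PSGD.

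For the decentralized method, Taylor expansion in $e_t$ gives

$$\Theta=-\sum_t\omega_t\gamma_t\,c_t(\bar x_t)\,e_t-\frac12\sum_t\omega_t\gamma_t\,\psi(\bar x_t)\,e_t^2+\text{negligible}. \tag{17}$$

Here $\psi=a''/a$ and $c_t=a'/a+\gamma_ta'\big((h^1)'-a(h^0)''\big)$. For small $\gamma_*$, the $C^2$ norm of $c_t$ is at most $C$.

**The linear term.** Substitute $e_t=w_{t+1}-w_t+r_t$. The part with $r_t$ is at most $C\sigma\varepsilon^2$ in absolute value. Sum the rest by parts. The boundary terms, and the changes of the monotone coefficients $\omega_t\gamma_t$ and $\omega_t\gamma_t^2$, total $O_\sigma(\gamma_0^2)$. What remains is

$$\sum_t\omega_t\gamma_t\big[c_t(\bar x_{t+1})-c_t(\bar x_t)\big]w_{t+1}.$$

The factor $w_{t+1}$ is known before $\xi_t$ is drawn. The bracket has conditional mean at most $C(\gamma_t+\sigma^2\gamma_t^2)\le C\gamma_t$ in absolute value, and its martingale part gives a negligible sum. So the linear term in (17) is at most $C\sigma\varepsilon^2$ plus a negligible term.

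**The quadratic term.** By (5) and (7),

$$e_t=-n\sigma\gamma_t\sum_{1\le j\le t}\beta_j\xi_{t-j}+O_\sigma(\gamma_t^2+\gamma_0\theta^t).$$

Square this and insert it in (17). The error terms are negligible.

In a cross term $\beta_j\beta_l\xi_{t-j}\xi_{t-l}$ with $j<l$, replace $\psi(\bar x_t)$ by $\psi(\bar x_{t-j})$, with error $O_\sigma(j\gamma_{t-j})$. The sum over $t$ then becomes a martingale. By (5) and the geometric decay of $\beta_j$, all cross terms together are negligible. The diagonal terms leave

$$-\frac{n^2\sigma^2}{2}\Big(\sum_j\beta_j^2\Big)\sum_t\omega_t\gamma_t^3\,\psi(\bar x_t).$$

Integration by parts over one period shows that

$$\bar\psi:=\frac{\int a''/a^2}{\int1/a}=\frac{2\int(a')^2/a^3}{\int1/a}>0 .$$

There is a periodic function $\chi$ with $a\chi'=\psi-\bar\psi$. It satisfies

$$\chi(\bar x_{t+1})-\chi(\bar x_t)=-\gamma_t(\psi(\bar x_t)-\bar\psi)-\gamma_t\sigma\chi'(\bar x_t)\xi_t+O_\sigma(\gamma_t^2).$$

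Multiply by the monotone weights $\omega_t\gamma_t^2$ and sum. This shows that replacing $\psi$ by $\bar\psi$ has a negligible effect. So the quadratic term is at most $-c\sigma^2\varepsilon^2$ plus a negligible term.

**Conclusion.** Choose $\sigma$ with $c\sigma^2-C\sigma\ge1$. Then choose $\gamma_*$ so that the $O_\sigma(\gamma_*\varepsilon^2)$ terms are at most $\varepsilon^2/4$. Compare the statistic with the threshold $-\varepsilon^2/2$. By Markov's inequality, this test errs with probability at most $C_\sigma/\varepsilon$ under each law. ∎

## Proof of Proposition 4

Fix a large $R$, and scale $b$ so that $|b^\top Kb|=nR$. Choose a smooth function $\phi$, bounded together with its derivatives, that equals $\sqrt{2x+5R}$ on $[-2R,2R]$. Then $\phi\phi'=1$ on this interval. Take

$$F_l'(x;\xi)=b_l\phi(x)+\xi^{(l)},$$

with independent random signs $\xi^{(l)}$ whose average is $\bar\xi$. The objective $f$ is constant, so every point is a minimizer. C-PSGD is the random walk $y_t=-\gamma\sum_{s<t}\bar\xi_s$.

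By (4), $|E_t|\le C\gamma$. Hence $\bar G_t=\bar\xi_t+\phi'(\bar x_t)E_tb/n+O(\gamma^2)$. Substituting (4) once more gives

$$\bar x_{t+1}=\bar x_t-\gamma\bar\xi_t+\gamma^2\frac{b^\top Kb}{n}(\phi\phi')(\bar x_t)+\frac{\gamma^2}{n}\sum_{1\le j\le t}\phi'(\bar x_{t-j})\,\xi_{t-j}^\top M_jb+O(\gamma^3+\gamma^2\theta^t).$$

Apply Doob's inequality for each $j$. It shows that the last two terms have partial sums tending to $0$ in probability, uniformly over $t\le T$.

By Kolmogorov's inequality, $\max_{t\le T}|y_t|\le R/4$ with probability at least $1-16/R^2-o(1)$. When this holds and those partial sums are small, induction shows that $\bar x_t$ stays in $[-2R,2R]$. It follows that $|\bar x_T|\ge3R/4-o(1)$.

The blur tends to $0$. So the event $\{|O_N|>R/2\}$ gives $\liminf\mathrm{TV}\ge1-32/R^2$. ∎

## Proof of Proposition 5

All constants in this proof are absolute. Write $\lambda=\lambda_2(W)$. For an eigenvalue $\mu=\cos^2\vartheta\in[0,\lambda]$, the matrices $M_j$ and $A_j$ have eigenvalues $\mu^{j/2}\cos j\vartheta$ and $\mu^{(j+1)/2}\sin(j\vartheta)/\sin\vartheta$. Thus $\|M_j\|\le\lambda^{j/2}$ and $\|A_j\|\le\sqrt\tau\,\lambda^{j/2}$.

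Use the decomposition (7) and the norm $\|X\|_*=\big\||X|/\sqrt n\big\|_{L^4}$. Gaussian moment bounds give

$$\|w_t\|_*\le C\gamma B\tau^{3/2},\qquad\|w_{t+1}-w_t\|_*\le C\gamma B\sqrt\tau .$$

We also have

$$\|r_t\|_*\le2\gamma L\tau^{3/2}\max_{1\le s<t}\|X_s-X_{s-1}\|_*,\qquad \|\bar x_{t+1}-\bar x_t\|_{L^4}\le\gamma(CB+L\|E_t\|_*).$$

Since $\gamma L\tau^{3/2}\le c$, induction yields

$$\|E_t\|_*\le C\gamma B\sqrt\tau,\qquad\|r_t\|_*\le C\gamma^2LB\tau^2,\qquad\|\bar x_{t+1}-\bar x_t\|_{L^4}\le C\gamma B .$$

Let $\mathcal H_t[E]=\frac1n\sum_i\nabla^2f_i(\bar x_t)e^{(i)}$. Set $\tilde x_0=0$ and $\tilde x_{t+1}=\bar x_{t+1}+\gamma\mathcal H_t[w_{t+1}-w_0]$. The stated bound on $\tilde x_t-\bar x_t$ follows at once. Expanding $\bar G_t$ gives

$$\tilde x_{t+1}=\tilde x_t-\gamma\big(\nabla f(\tilde x_t)+\bar\xi_t+b_t\big),$$

where $\bar\xi_t$ is the averaged noise, $b_0=0$, and for $t\ge1$

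$$b_t=\nabla f(\bar x_t)-\nabla f(\tilde x_t)+\mathcal H_t[r_t]-(\mathcal H_t-\mathcal H_{t-1})[w_t-w_0]+O(\rho|E_t|^2/n).$$

The vector $b_t$ is known before $\xi_t$ is drawn, and the bounds above give $\|b_t\|_{L^2}\le C\gamma^2B(L^2+\rho B)\tau^2$.

The noise $\bar\xi_t$ is Gaussian with covariance at least $\nu^2I$. By the chain rule and convexity, the relative entropy of $(\tilde x_t)_{t\le T}$ with respect to $(y_t)_{t\le T}$ is at most $\sum_{t<T}\mathbb E|b_t|^2/(2\nu^2)$. Pinsker's inequality completes the proof. ∎
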